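# A Direct Proof of the Coherence Bound for Sparse Approximation with Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives an elementary proof of the main result of Honeine, Richard and Bermudez on the coherence criterion, a lower bound on the error of approximating one element of a dictionary by the others. We expand the squared error and reduce it to a sum of scalar quadratics. The proof uses no projection, no eigenvalue and no auxiliary lemma, and it yields the optimal form of the bound. We also show that the two companion bounds, on discarded kernel functions and on principal axes, need a corrected constant, and we prove them in that form.**

## I. Introduction

On-line kernel methods limit the order of their models by retaining only a few kernel functions, called the dictionary. The approximate linear dependence (ALD) criterion [1] retains a function when it is far from the span of those already selected. The coherence criterion is cheaper, since it only inspects pairwise inner products, a practice that originates in sparse approximation theory [2], [3].

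In [4, Proposition 3], Honeine, Richard and Bermudez linked the two criteria. They showed that, among $m$ unit-norm kernel functions of coherence $\mu$ with $(m-1)\mu<1$, the squared distance from any one to the span of the others is at least

$$1-\sqrt{\frac{(m-1)\,\mu^2}{1-(m-2)\,\mu}}. \tag{1}$$

This analysis was continued in [5] and carried over to other criteria in [6]. The bound is known to remain true without the square root; see [7, Proposition 2] and [8, Lemma 1]. The derivations in [4], [6] and [7] study the best approximation, which couples all the coefficients through the Gram matrix. We work with an arbitrary approximation and treat its coefficients one at a time. Our contribution is this simpler proof, not the bound itself.

Section II sets the notation. Section III contains the proof and compares it with earlier ones. Section IV, on which the proof does not depend, deals with the other approximation bounds of [4].

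## II. Dictionaries in RKHS

Let $\kappa$ be a real reproducing kernel on a compact set $\mathcal U\subset\mathbb R^p$, and let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). As in [4], we assume that $\kappa(\boldsymbol u,\boldsymbol u)=1$ on $\mathcal U$. A dictionary $\mathcal D_m$ consists of $m$ functions $\kappa_i=\kappa(\cdot,\boldsymbol u_{\omega_i})$, whose inner products are

$$K_{ij}=\langle\kappa_i,\kappa_j\rangle_{\mathcal H}=\kappa(\boldsymbol u_{\omega_i},\boldsymbol u_{\omega_j}),\qquad K_{ii}=1.$$

We call it $\mu$-coherent if $|K_{ij}|\le\mu$ whenever $i\ne j$. Thus $\mu$ may be the coherence $\max_{i\neq j}|K_{ij}|$ or any upper bound on it.

## III. Coherence and approximation error

### A. Approximating an element by the others

*Proposition 1:* Suppose that $\mathcal D_m$ is $\mu$-coherent, with $m\ge2$ and $(m-1)\mu<1$, and set

$$\theta=\frac{(m-1)\,\mu^2}{1-(m-2)\,\mu}.$$

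The squared distance from any element of $\mathcal D_m$ to the span of the others is at least $1-\theta$. In particular, it is at least the bound (1), and strictly exceeds it if $\mu>0$.

*Proof:* Let $c=1-(m-2)\mu$, so that $c>\mu\ge0$. After relabeling, the element to be approximated is $\kappa_m$. For any real $\gamma_1,\ldots,\gamma_{m-1}$, with all indices running from $1$ to $m-1$,

$$
\begin{aligned}
\Big\|\kappa_m-\sum_i\gamma_i\kappa_i\Big\|_{\mathcal H}^2
&=1+\sum_i\gamma_i^2-2\sum_i\gamma_iK_{im}+2\sum_{i<j}\gamma_i\gamma_jK_{ij}\\
&\ge1+\sum_i\gamma_i^2-2\mu\sum_i|\gamma_i|-\mu\sum_{i<j}(\gamma_i^2+\gamma_j^2)\\
&=1+\sum_i\big(c\,\gamma_i^2-2\mu|\gamma_i|\big)\\
&\ge1-(m-1)\,\mu^2/c\;=\;1-\theta.
\end{aligned}\tag{2}
$$

The second line uses $2|\gamma_i\gamma_j|\le\gamma_i^2+\gamma_j^2$, the third holds because each index lies in $m-2$ pairs, and the fourth follows from $(c|\gamma_i|-\mu)^2\ge0$. Finally, $\theta$ is the product of $(m-1)\mu$ and $\mu/c$, both in $[0,1)$. Hence $1-\theta\ge1-\sqrt\theta$, strictly if $\mu>0$. ■

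This proves [4, Proposition 3] under its original hypothesis. For $\mu=0$, the squared distance and the bound (1) both equal $1$, so the inequality cannot be strict there.

### B. Sharpness and relation to earlier proofs

The worst dictionary can be read off from (2). Both inequalities are equalities when $K_{ij}=-\mu$ for all $i\ne j$ and $\gamma_i=-\mu/c$ for all $i$. Such a dictionary exists for every admissible $m$ and $\mu$. Take orthonormal vectors $\boldsymbol e_i$ and $\boldsymbol e_{\{i,j\}}$, one for each index and each pair in $\{1,\ldots,m\}$, and use the linear kernel on the unit vectors

$$\boldsymbol u_{\omega_i}=\sqrt{1-(m-1)\mu}\;\boldsymbol e_i+\sqrt\mu\,\sum_{j\ne i}\operatorname{sign}(j-i)\,\boldsymbol e_{\{i,j\}}.$$

Therefore $1-\theta$ is the best possible bound in terms of $m$ and $\mu$. Gram matrices of this form are familiar worst cases in sparse recovery; see [7, Section VII], which follows Cai and Wang.

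The proof in [4] has five steps:

1. Write the norm of a projection as the maximum of a quotient.
2. Bound the numerator by the Cauchy–Schwarz inequality.
3. Bound the denominator through the smallest eigenvalue of the Gram matrix.
4. Bound that eigenvalue in a separate proposition, by Geršgorin's theorem.
5. Return to the error by the Pythagorean theorem.

The square root in (1) comes from the first step. The maximum in [4, Eq. (4)] is the norm of the projection, but it is equated there with the squared norm. Once this is corrected, that argument also gives $1-\theta$.

In [7], the bound is a special case of restricted isometry estimates for projected dictionaries. One can also reach it by forming the normal equations, estimating their solution, and substituting the estimate into the error. The estimate comes from a Neumann series as in [3], or from the classical largest-entry argument for diagonally dominant systems, as in [9].

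In (2), the best approximation is never introduced, and no matrix is inverted or diagonalized. The two devices used are standard. One is completing a square. The other, $2|ab|\le a^2+b^2$, is the textbook way to bound a diagonally dominant quadratic form, and here it takes the place of Geršgorin's theorem. The saving comes from applying it to the error itself: the coefficients separate, and only a scalar quadratic is left to minimize.

## IV. Consequences for the coherence criterion

Fix a threshold $0\le\mu_0<1$ and write $\phi_n=\kappa(\cdot,\boldsymbol u_n)$. The coherence rule starts from the dictionary $\{\phi_1\}$, and adds $\phi_n$ to the current dictionary $\mathcal D_m$ exactly when

$$\max_{1\le i\le m}|\langle\phi_n,\kappa_i\rangle_{\mathcal H}|\le\mu_0. \tag{3}$$

### A. Connection to the ALD criterion

The resulting dictionary is $\mu_0$-coherent, so Proposition 1 applies to its elements as long as $(m-1)\mu_0<1$. For discarded functions, [4, Proposition 4] states the upper bound $1-\mu_0$. That statement also relies on [4, Eq. (4)], and it is false in general. The correct constant is given next. It is also implicit in the analysis of the distance criterion in [6].

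*Proposition 2:* A function discarded by rule (3) is at squared distance less than $1-\mu_0^2$ from the span of the dictionary.

*Proof:* For some $i$, the number $\rho=\langle\phi_n,\kappa_i\rangle_{\mathcal H}$ satisfies $|\rho|>\mu_0$. Then $\|\phi_n-\rho\,\kappa_i\|_{\mathcal H}^2=1-\rho^2<1-\mu_0^2$. ■

To see that $1-\mu_0$ fails, let $0<\mu_0<\rho<\sqrt{\mu_0}$. With the Gaussian kernel, choose two points such that $\kappa(\boldsymbol u_1,\boldsymbol u_2)=\rho$. Then $\phi_2$ is discarded, and its squared distance to the span of $\phi_1$ is $1-\rho^2>1-\mu_0$. Letting $\rho$ decrease to $\mu_0$ shows that Proposition 2 is optimal.

### B. Connection to principal axes

Let $f\otimes f$ denote the operator $g\mapsto\langle g,f\rangle_{\mathcal H}\,f$. The principal axes $\Psi_k$ of $\phi_1,\ldots,\phi_n$ are orthonormal eigenvectors of the uncentered covariance operator

$$R=\frac1n\sum_{j=1}^n\phi_j\otimes\phi_j=\sum_k\lambda_k\,\Psi_k\otimes\Psi_k, \tag{4}$$

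where $\lambda_1\ge\lambda_2\ge\cdots$ are its positive eigenvalues. The bound $(1-\mu_0)/\lambda_k$ of [4, Proposition 5] needs the same correction as above. We obtain it from a standard trace identity. The weighted sum involved also appears in [10], and an analogous bound for the ALD criterion is given in [1].

*Proposition 3:* The squared distance from $\Psi_k$ to the span of the dictionary selected from $\phi_1,\ldots,\phi_n$ by rule (3) is less than $(1-\mu_0^2)/\lambda_k$.

*Proof:* Let $Q$ be the orthogonal projection onto the orthogonal complement of that span. Computing the trace of $QR$ from both expressions in (4) gives

$$\sum_k\lambda_k\,\|Q\Psi_k\|_{\mathcal H}^2=\frac1n\sum_{j=1}^n\|Q\phi_j\|_{\mathcal H}^2<1-\mu_0^2, \tag{5}$$

since $Q\phi_j=0$ for retained functions and Proposition 2 covers the others. Every term on the left is nonnegative, so each is less than $1-\mu_0^2$. ■

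For a counterexample to the constant $1-\mu_0$, continue the previous example with $\boldsymbol u_2=\cdots=\boldsymbol u_n$. The dictionary remains $\{\phi_1\}$, and $R$ has rank two and trace one. Since $\lambda_1\ge\langle R\phi_2,\phi_2\rangle_{\mathcal H}\ge1-1/n$, we have $\lambda_2\le1/n$. The equality in (5) then yields

$$\lambda_1\|Q\Psi_1\|_{\mathcal H}^2\ge\Big(1-\frac1n\Big)(1-\rho^2)-\frac1n,$$

which exceeds $1-\mu_0$ for large $n$. Letting $n$ grow and $\rho$ decrease to $\mu_0$ shows that the constant $1-\mu_0^2$ is again optimal.

## V. Conclusion

The main bound of [4] follows from expanding a squared norm and applying two scalar inequalities. The same computation gives the optimal constant and points to a dictionary that attains it. The companion bounds on discarded functions and principal axes hold, and are optimal, once $1-\mu_0$ is replaced by $1-\mu_0^2$.
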